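# Divergence of Broyden-like Methods for Strongly Monotone Variational Inequality Problems on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Fukushima proved global convergence of a smoothing Broyden-like method for the KKT system of a variational inequality problem, assuming that a level set of the residual is bounded. We show that this assumption cannot be dropped. Let the mapping be strongly monotone with a locally Lipschitz Jacobian, and let the constraints be affine, with a Slater point and independent equalities. Then every run of the method converges if and only if some direction increases all inequality constraint functions and preserves the equalities. No polytope has such a direction. When there is none, suitable initial data and update parameters make the multipliers diverge, while the primal iterates converge to a limit arbitrarily near any prescribed point. This holds for all admissible line search constants. In dimension at least two, the same failure occurs with Broyden's original update after an arbitrarily $C^1$-small perturbation of the mapping. In contrast, if the constraint rows of the Jacobian are computed exactly, the method converges from every starting point on the whole problem class.

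**Key words:** Variational inequality problem, KKT system, Broyden-like method, bounded level set, global convergence, counterexample

## 1. Introduction

Given $F:R^n\to R^n$ and the polyhedron $X=\{x\mid g(x)\ge0,\ h(x)=0\}$, where $g$ and $h$ are affine with Jacobians $G$ and $E$, the variational inequality problem VI$(X,F)$ asks for an $x\in X$ with

$$F(x)^T(y-x)\ge0,\qquad\forall y\in X.\tag{1.1}$$

The Fischer-Burmeister function [4] turns its KKT conditions into an equation $H^0(z)=0$ in the primal-dual variable $z=(x,\lambda,\mu)$. Li and Fukushima [7] solve this equation by combining smoothing, a Broyden-like update and a derivative-free line search, continuing a line of work begun by Griewank [5]. Apart from smoothness, their global convergence theorem has two hypotheses: the smoothed Jacobians are nonsingular, and a level set of $\|H^0\|$ containing the starting point is bounded. The approach was developed further in [2, 8, 9]. The global results of [2, 8] also assume a bounded level set.

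For a strongly monotone problem with independent equalities, the first hypothesis is automatic. The second is restrictive because it involves the multipliers. It holds for all starting points exactly when

$$Gp>0,\quad Ep=0\qquad\text{for some }p\in R^n.\tag{1.2}$$

This excludes every bounded $X$, and every problem in which some variable has both a lower and an upper bound. The difficulty with level sets is known. Qi [12] gave boundedness criteria for KKT reformulations, and reformulations with bounded level sets were designed for boxes in [15] and for simplices in [1]. We do not regard the criterion (1.2) itself as new.

An unbounded level set, however, only makes the convergence proof inapplicable. The smoothed Jacobians remain nonsingular everywhere, and one might expect the method to converge anyway. We prove that it need not. Under the standing assumptions of Section 2, which include strong monotonicity and the Slater condition, we obtain three results.

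- If (1.2) fails, then for *every* $F$ the method of [7] has a run that converges in $x$ to a non-solution while $\|\lambda_k\|\to\infty$. The run uses special initial data, and update parameters $\theta_k$ within the prescribed tolerance of one. Thus (1.2) is necessary and sufficient for global convergence, problem by problem (Theorems 4.1 and 4.2). The failure occurs already for $X=[0,1]$ and $F(x)=x-\frac12$.
- If (1.2) fails and $n\ge2$, then the mappings for which this happens with $\theta_k\equiv1$ are $C^1$-dense (Theorem 5.1).
- The corresponding Newton method converges from every starting point, whether or not (1.2) holds. So does a Broyden method that updates only the rows containing $F$ (Theorem 6.1). The failure is therefore caused by the secant approximation of the constraint rows.

The closest counterexamples known to us concern minimization: those of Dai [3] and Mascarenhas [11] for the BFGS method, and that of Liu et al. [10] for the DFP method. They fit a function to a prescribed trajectory, an idea that we borrow in Section 5. In Section 4 the problem is given in advance, and in both sections every steplength is dictated by backtracking. We know of no earlier example of divergence for the method of [7] on a strongly monotone problem.

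The mechanism is as follows. Far out along a ray of multipliers, the search directions are almost parallel to the ray, and their deviations from it obey a nearly linear recurrence. We make this recurrence a rotation of order three, so that the steps point outward, outward and inward in turn. The first step is long because it reduces the residual, and the third is short because it increases it. The resulting outward displacements are square summable but not summable. Two scalar controls keep the rotation from decaying.

Section 2 treats the level sets. Section 3 recalls the algorithm and sets up the rotation. Sections 4 and 5 prove the divergence theorems, and Section 6 proves the convergence theorem. Section 7 records what remains open.

## 2. Preliminaries

Let $g:R^n\to R^{m_1}$ and $h:R^n\to R^{m_2}$, with $m_1\ge1$ and $m_2\ge0$. A prime on a mapping denotes its Jacobian, whose rows are gradients. The following assumption is in force throughout.

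**Assumption A** (i) $F$ is strongly monotone on $R^n$, and $F'$ exists and is locally Lipschitz.

(ii) The rows of $G$ are nonzero, the rows of $E$ are linearly independent, and some point satisfies $g(x)>0$, $h(x)=0$.

Then (1.1) has a unique solution $x^*$. For $\epsilon\ge0$, put

$$H^\epsilon(z)=\begin{pmatrix}L(z)\\-\Phi^\epsilon(z)\\h(x)\end{pmatrix},\qquad
\begin{aligned}L(z)&=F(x)-G^T\lambda-E^T\mu,\\ \Phi_i^\epsilon(z)&=\sqrt{\lambda_i^2+g_i(x)^2+\epsilon^2}-\lambda_i-g_i(x).\end{aligned}$$

The last block has the opposite sign in [7]. Changing that sign in both $H^\epsilon$ and the quasi-Newton matrices leaves the iterates unchanged.

**Lemma 2.1** *Let $D_g$ and $D_\lambda$ be diagonal matrices with positive and nonnegative diagonals, respectively. The kernel of*

$$\begin{pmatrix}F'(x)&-G^T&-E^T\\D_gG&D_\lambda&0\\E&0&0\end{pmatrix}\tag{2.1}$$

*is $\{(0,w,w')\mid D_\lambda w=0,\ G^Tw+E^Tw'=0\}$. In particular, $(H^\epsilon)'(z)$ is nonsingular for all $z$ and all $\epsilon>0$.*

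**Proof** A kernel vector $(p,w,w')$ satisfies $p^TF'(x)p=w^TGp=-w^TD_g^{-1}D_\lambda w\le0$. Hence $p=0$, which gives the first claim. For $\epsilon>0$, the Jacobian has the form (2.1) with both diagonals positive. Then $w=0$, and so $w'=0$. □

Define the cone

$$\mathcal R=\{v=(0,w,w')\mid w\ge0,\ G^Tw+E^Tw'=0\}.$$

A nonzero $v\in\mathcal R$ has $w\ne0$. By Motzkin's theorem of the alternative, (1.2) is therefore equivalent to $\mathcal R=\{0\}$.

For nonzero $v\in\mathcal R$, the number $\beta_v=w^Tg(x)+w'^Th(x)$ does not depend on $x$. It is positive by the Slater condition. Moreover,

$$v^TH^\epsilon(z)=\beta_v-\psi_v^\epsilon(z),\qquad
\psi_v^\epsilon(z)=\sum_iw_i\Big(\sqrt{\lambda_i^2+g_i(x)^2+\epsilon^2}-\lambda_i\Big).\tag{2.2}$$

**Lemma 2.2** *Fix $\epsilon\ge0$. If $\{H^\epsilon(z_k)\}$ is bounded and $\{z_k\}$ is unbounded, then $\liminf_k\psi_v^\epsilon(z_k)=0$ for some nonzero $v\in\mathcal R$. All level sets of $\|H^0\|$ are bounded if and only if (1.2) holds.*

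**Proof** We omit the index $k$ and put $\varphi=\Phi^\epsilon(z)$, which is bounded. The standard relations

$$\lambda+\varphi\ge0,\qquad g(x)+\varphi\ge0,\qquad(\lambda_i+\varphi_i)(g_i(x)+\varphi_i)=\tfrac12(\varphi_i^2+\epsilon^2)$$

follow by direct calculation. The polyhedron $\{x'\mid g(x')+\varphi\ge0,\ h(x')=h(x)\}$ contains $x$ and has bounded right-hand sides. By Hoffman's error bound [6], applied at the origin, it contains a point $x'=O(1)$. Since $F(x)=G^T(\lambda+\varphi)+E^T\mu+O(1)$, we get

$$(F(x)-F(x'))^T(x-x')\le(\lambda+\varphi)^T(g(x)+\varphi)+O(\|x-x'\|)=O(1+\|x-x'\|).$$

Strong monotonicity shows that $\{x_k\}$ is bounded.

Take a subsequence on which $\|z_k\|\to\infty$ and $z_k/\|z_k\|\to v$. Then $v\in\mathcal R$. The multipliers with $w_i>0$ tend to $+\infty$, so $\psi_v^\epsilon(z_k)\to0$ on this subsequence. In particular, (1.2) implies bounded level sets. Conversely, for $v\in\mathcal R$, the vector $H^0(\Lambda v)$ stays bounded as $\Lambda\to+\infty$. □

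## 3. The Algorithm and Its Limiting System

We fix arbitrary constants

$$\rho,\bar\theta\in(0,1),\qquad0<\gamma<\frac1{\sqrt{m_1}},\qquad0<\sigma_1<\frac{1-\sqrt{m_1}\gamma}{1+\sqrt{m_1}\gamma},\qquad\sigma_2>0,$$

and an arbitrary positive summable sequence $\{\eta_k\}$. A *run* is any sequence that the following algorithm can produce with these constants.

**Algorithm 1** (Li and Fukushima [7])

**Step 0.** Take $z_1$, a nonsingular $B_1$ and $0<\epsilon_1\le\frac\gamma2\|H^0(z_1)\|$. For $k=1,2,\ldots$, perform Steps 1–4.

**Step 1.** Terminate if $H^0(z_k)=0$. Otherwise put $p_k=-B_k^{-1}H^0(z_k)$.

**Step 2.** Put $z_{k+1}=z_k+s_k$, where $s_k=\alpha_kp_k$ is the first of the trial steps $s=p_k,\rho p_k,\rho^2p_k,\ldots$ with

$$\|H^{\epsilon_k}(z_k+s)\|-\|H^{\epsilon_k}(z_k)\|+\sigma_1\|H^{\epsilon_k}(z_k+s)-H^{\epsilon_k}(z_k)\|+\sigma_2\|s\|^2\le\eta_k.\tag{3.1}$$

**Step 3.** With $y_k=H^{\epsilon_k}(z_{k+1})-H^{\epsilon_k}(z_k)$, take any $\theta_k\in[1-\bar\theta,1+\bar\theta]$ for which

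$$B_{k+1}=B_k+\theta_k\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2}\tag{3.2}$$

is nonsingular.

**Step 4.** Keep $\epsilon_{k+1}=\epsilon_k$ if $\epsilon_k<\gamma\|H^0(z_{k+1})\|$. Otherwise take $0<\epsilon_{k+1}\le\frac12\min\{\gamma\|H^0(z_{k+1})\|,\epsilon_k\}$.

For the construction in Sections 3–5, suppose that (1.2) fails, and fix $\epsilon>0$ and $\bar x\in R^n$. Choose a unit vector $v=(0,w,w')\in\mathcal R$ for which the support $\mathcal I$ of $w$ is minimal. Let $V=v^\perp$, and let $P$ be the orthogonal projection onto $V$. Since the rows of $G$ are nonzero, we have $m_1+m_2\ge2$ and hence $\dim V\ge2$. We use the coordinates

$$z=\hat z+\Lambda v,\qquad\hat z=Pz,\qquad\nu=1/\Lambda\qquad(\Lambda>0).$$

**Lemma 3.1** *There is a point $z^\circ\in V$ with $x$-part $\bar x$ for which the following statements hold.*

(i) *Near $(z^\circ,0)$, the mappings $H^0$ and $H^\epsilon$ extend to Lipschitz functions of $(\hat z,\nu)$, and*

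$$(H^\epsilon)'(z)=J_0(\hat z,\nu)+\nu^2J_1(\hat z,\nu)v^T,\qquad J_0v=0,\tag{3.3}$$

*where the matrix $J_0$ and the vector $J_1$ are Lipschitz.*

(ii) *Denote the values of $H^0,H^\epsilon,J_0$ at $(z^\circ,0)$ by $H^0_\infty,H^\epsilon_\infty,A$. Then $A$ maps $V$ bijectively onto $V$, and $M^\circ=A+H^0_\infty v^T$ is nonsingular.*

(iii) *We have $\gamma\|H^0_\infty\|>2\epsilon$, and $\bar H=H^\epsilon_\infty/\|H^\epsilon_\infty\|$ satisfies $\|P\bar H\|>\sigma_1$.*

**Proof** Only the components $\Phi_i^\epsilon$ with $i\in\mathcal I$ depend on $\Lambda$. For these,

$$-\Phi_i^\epsilon=g_i-\frac{\nu(g_i^2+\epsilon^2)}{\nu\lambda_i+\sqrt{(\nu\lambda_i)^2+\nu^2(g_i^2+\epsilon^2)}},$$

where $\nu\lambda_i$ is a polynomial in $(\hat z,\nu)$ equal to $w_i>0$ at $\nu=0$. This expression is smooth near $\nu=0$, also when $\epsilon=0$. Since $\partial/\partial\Lambda=-\nu^2\partial/\partial\nu$, (i) holds for any $z^\circ$.

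The matrix $A$ has the form (2.1), where the diagonal of $D_\lambda$ vanishes exactly on $\mathcal I$ and that of $D_g$ equals one on $\mathcal I$. Hence $v^TA=0$. Also $\ker A=\operatorname{span}\{v\}$. Otherwise, by Lemma 2.1, adding a suitable kernel vector to $v$ would give a nonzero element of $\mathcal R$ with smaller support. By (2.2), $v^TH^0_\infty=v^TH^\epsilon_\infty=\beta_v>0$. This proves (ii).

Finally, $G\ne0$ and $L$ is constant along $v$. We can therefore choose the multipliers of $z^\circ\in V$ to make $\|L(z^\circ)\|$ as large as we wish. Both $\|H^0_\infty\|$ and $\|H^\epsilon_\infty\|$ are at least this large, and $\|P\bar H\|^2=1-\beta_v^2/\|H^\epsilon_\infty\|^2$. This gives (iii). □

The first-order part of the test (3.1) will be described by

$$\Gamma(t)=\bar H^TAt+\sigma_1\|At\|.$$

**Lemma 3.2** *There are $e,t^1,t^2,t^3\in V$, with $t^1,t^2$ linearly independent and $t^1+t^2+t^3=0$, such that*

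$$e^Tt^1>0,\qquad e^Tt^2>0,\qquad e^Tt^3<0,\qquad\Gamma(t^1)<0,\qquad\Gamma(-t^3)>0.\tag{3.4}$$

*If $n\ge2$, we can take $e\in R^n\times\{0\}$.*

**Proof** By Lemma 3.1, the solution $t\in V$ of $At=-P\bar H$ has $\Gamma(t)<0$. Choose a nearby $t^1\in V$ with nonzero $x$-part. Choose $e\in V$ with $e^Tt^1>0$ and not parallel to the nonzero vector $A^T\bar H\in V$. If $n\ge2$, this can be done within $R^n\times\{0\}$.

There is then a $t^2\in V$ with $e^Tt^2>0$ and $\bar H^TA(t^1+t^2)>0$. With $t^3=-t^1-t^2$ we obtain (3.4). The vectors $t^1,t^2$ are independent, because $e^Tt$ has the same sign on them and $\bar H^TAt$ has opposite signs. □

Put $\omega=(-1+\sqrt{-3})/2$, and let $b$ be the complex vector determined by

$$2\operatorname{Re}(\omega^{j-1}b)=t^j+(e^Tt^j)v,\qquad j=1,2,3.$$

We shall steer the iteration by a control $u\in R^2$ in one of two ways. Below, $U$ is a matrix with $n+m_1+m_2$ rows and two columns.

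**Case I** (control through the update). Put $U=0$ and

$$\theta^1(u)=1-\tau+u_1,\qquad\theta^2(u)=1+\tau+u_2,\qquad\theta^3(u)=1,$$

with a small $\tau>0$. At $\tau=0$, the equation $\prod_j(1-\theta^j(0)\kappa)=1$ has the simple nonreal root $1-\omega$. Let $\kappa^\circ$ be the nearby root for the given $\tau$.

**Case II** (control through the mapping, $n\ge2$). Take $e\in R^n\times\{0\}$, $\theta^j(u)\equiv1$ and $\kappa^\circ=1-\omega$. The columns of $U$ are the first two unit vectors.

Let $W'$ be a complement of $\operatorname{span}\{t^1,t^2\}$ in $V$. In Case II we require it also to be a complement of the plane $(M^\circ)^{-1}\operatorname{range}U\subset V$. This is possible because two subspaces of equal dimension have a common complement. Put $W=W'\oplus\operatorname{span}\{v\}$, and define real nonsingular matrices $K^\circ$ and $C^\circ$ by

$$K^\circ b=\kappa^\circ b,\qquad K^\circ|_W=I,\qquad C^\circ=M^\circ(K^\circ)^{-1}.$$

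Note that $C^\circ v=H^0_\infty$.

A *state* is a tuple $S=(\hat z,\nu,C,q)$ near $S^\circ=(z^\circ,0,C^\circ,1)$, where $C$ is a matrix and $q$ is a real number. For $u$ near zero, put

$$M(S,u)=J_0(\hat z,\nu)+Uue^T+Cvv^T,\qquad K(S,u)=C^{-1}M(S,u).$$

Then $K(S^\circ,0)=K^\circ$. Let $\kappa(S,u)$ be the simple eigenvalue of $K(S,u)$ near $\kappa^\circ$, and put

$$\omega_j(S,u)=\big(1-\theta^j(u)\kappa(S,u)\big)/q.$$

**Lemma 3.3** *In both cases there is a Lipschitz function $u^*(S)$, defined near $S^\circ$, such that $u^*(S^\circ)=0$ and $\omega_1\omega_2\omega_3=1$ at $(S,u^*(S))$.*

**Proof** The product is a smooth function of $(K(S,0),C,q,u)$ and equals one at $(S^\circ,0)$. The matrix $K(S,0)$ is Lipschitz in $S$. By the implicit function theorem, it suffices to show that the derivative in $u$ is a real isomorphism from $R^2$ onto the complex plane.

In Case I, the two partial derivatives are $(1-\tau-1/\kappa^\circ)^{-1}$ and $(1+\tau-1/\kappa^\circ)^{-1}$. They are independent over the reals, since $\tau\neq0$ and $\kappa^\circ$ is not real.

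In Case II, let $\ell$ be the left eigenvector of $K^\circ$ for $\kappa^\circ$ with $\ell^Tb=1$. The derivative is

$$u\mapsto-3\omega^2\kappa^\circ(e^Tb)\,\ell^T(M^\circ)^{-1}Uu.$$

Here $e^Tb\ne0$ by (3.4), and the real vectors annihilated by $\ell^T$ are exactly those in $W$. The map is injective by the choice of $W'$. □

From now on, $M$, $K$ and $\omega_j$ are evaluated at $u=u^*(S)$, and phase indices $j$ are read modulo three. Define

$$\bar d(S)=-\nu^2M^{-1}J_1,\qquad\chi_1=1,\quad\chi_2=\omega_1,\quad\chi_3=\omega_1\omega_2,\qquad d^j=2\operatorname{Re}(\chi_j(S^\circ)b).$$

Lemma 3.3 gives $\chi_{j+1}(S)=\omega_j(S)\chi_j(S)$ for all three phases.

In Case II we have $Pd^j=t^j$. In Case I, $Pd^j\to t^j$ as $\tau\to0$. We fix $\tau<\min\{\bar\theta,\frac14\}$ so small that the vectors $Pd^j$ satisfy (3.4), and rename them $t^j$. In both cases, therefore, (3.4) holds and

$$d^j=t^j+(e^Tt^j)v.\tag{3.5}$$

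## 4. Divergence of the Broyden-like Method

We first choose the amplitudes of the rotation. Fix a square summable sequence $\{\tilde a_i\}$ with $\tilde a_i\ge i^{-4/7}$ and $\sqrt{\eta_i}/\tilde a_i\to0$. For a large integer $k_0$, put

$$a_k=\sum_{i=1}^\infty\frac{\tilde a_i}{i+k+k_0},\qquad q_k=\frac{a_{k+1}}{a_k}.$$

In Sections 4 and 5, the constants in $O(\cdot)$ and the positive constants $c,c',c''$ depend only on the objects fixed in Section 3. The symbol $o(1)$ refers to $k_0\to\infty$ and is uniform in $k$.

**Lemma 4.1** (i) *The sequence $a_k$ decreases, $(k+k_0)a_k$ increases, and $a_k\ge\frac12(k+k_0)^{-4/7}$.*

(ii) *We have $\sum_ka_k(a_k+\sqrt{\eta_k})=o(1)$, $q_k=1+o(1)$ and $q_{k+1}-q_k=O(a_k^2)$.*

(iii) *For fixed $k_0$ and any $c>0$,*

$$cka_k-\sum_{i\le k}\sqrt{\eta_i/\sigma_2}-a_k^{-2/3}\to+\infty\qquad(k\to\infty).$$

**Proof** The monotonicity statements hold term by term. The lower bound follows by keeping the terms with $i\le k+k_0$.

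By Hilbert's inequality, $\{a_k\}$ is square summable for $k_0=0$. Dominated convergence gives $\sum a_k^2=o(1)$, and the Cauchy-Schwarz inequality gives the first claim of (ii). The first and second differences of $a_k$ are bounded in absolute value by $a_k/(k+k_0)$ and $2a_k/(k+k_0)^2$. Hence $q_k=1+o(1)$, and

$$q_{k+1}-q_k=\frac{a_k(a_k-2a_{k+1}+a_{k+2})-(a_k-a_{k+1})^2}{a_ka_{k+1}}=O((k+k_0)^{-2})=O(a_k^2).$$

For $k\ge k_0$ we have $ka_k\ge\frac13\sum_{i\le k}\tilde a_i\ge\frac13k^{3/7}$. This dominates $\sum_{i\le k}\sqrt{\eta_i}$. It also dominates $a_k^{-2/3}$, which grows at most like $k^{8/21}$. Thus (iii) holds. □

To treat both cases together, put $\xi_k=e^Tz_k$ and apply Algorithm 1 to

$$\tilde H^\epsilon(z)=H^\epsilon(z)+U\int_{\xi_1}^{e^Tz}u(\xi)\,d\xi,\tag{4.1}$$

with the same term added to $H^0$. Here $u:R\to R^2$ is continuous, $\|u\|_\infty\le\delta_0$ for a small constant $\delta_0$, and $\hat z_1=z^\circ$. In Case I, $\tilde H=H$.

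Define

$$C_k=B_kP+\tilde H^0(z_k)v^T,\qquad S_k=(\hat z_k,\nu_k,C_k,q_k).$$

When $C_k$ is nonsingular, write

$$d_k=-C_k^{-1}B_kv=t_k+\pi_kv,\qquad t_k\in V.$$

Then $B_k=C_k(P-d_kv^T)$ and $\det(P-d_kv^T)=-\pi_k$. Thus $B_k$ is nonsingular if $\pi_k\ne0$, and in that case

$$B_k(v+t_k)=-\pi_kC_kv,\qquad p_k=(v+t_k)/\pi_k.\tag{4.2}$$

Let $j\in\{1,2,3\}$ denote the phase of $k$, that is, $j\equiv k\pmod3$. We call iteration $k$ *regular* if

$$\epsilon_k=\epsilon,\qquad\|S_k-S^\circ\|\le\delta_0,\qquad\|d_k/a_k-d^j\|\le\delta_0,\qquad\Lambda_k\ge a_k^{-2/3}.\tag{4.3}$$

The last condition implies

$$\nu_k^3\le a_k^2,\qquad\nu_k^2\le a_k^{4/3}.\tag{4.4}$$

At a regular iteration we put $u_k^*=u^*(S_k)$ and use

$$\theta_k=\theta^j(u_k^*).$$

We fix $\delta_0$ sufficiently small and then take $k_0$ sufficiently large. In particular, $|\theta_k-1|\le\bar\theta$. By (3.4) and (3.5), $\pi_k$ is positive in phases 1 and 2 and negative in phase 3.

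**Lemma 4.2** *At a regular iteration the following statements hold.*

(i) *Every trial step satisfying (3.1) has length $O(a_k+\sqrt{\eta_k})$.*

(ii) *We have $ca_k\|p_k\|\le e^Tp_k\le c'a_k\|p_k\|$.*

(iii) *In phase 1, $\|s_k\|\ge\Lambda_{k+1}-\Lambda_k\ge ca_k$. In phase 2, $\Lambda_{k+1}\ge\Lambda_k$. In phase 3, $\Lambda_{k+1}-\Lambda_k\ge-\sqrt{\eta_k/\sigma_2}$.*

**Proof** Statement (ii) follows from (3.5), (4.2) and (4.3).

The test (3.1) implies $\sigma_2\|s\|^2\le\|\tilde H^\epsilon(z_k)\|+\eta_k$. Hence all trial steps longer than some constant $R_0$ are rejected, whatever the value of the mapping at the trial point. This includes $p_k$ itself, because $\|p_k\|\ge1/|\pi_k|$ and $\pi_k=O(a_k)$.

Consider a trial step with $\|s\|\le R_0$. We may assume $\Lambda_k\ge2R_0$. Along this step, $\hat z$ changes by $O(a_k\|s\|)$ and $\nu$ by $O(\nu_k^2\|s\|)$. Write $\pm$ for the sign of $\pi_k$. By (3.3) and (4.2)–(4.4),

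$$\tilde H^\epsilon(z_k+s)-\tilde H^\epsilon(z_k)=a_k\|s\|\big(\pm At^j+O(\delta_0+a_k^{1/3})\big).$$

Since $\tilde H^\epsilon(z_k)=H^\epsilon_\infty+O(\delta_0)$, the test becomes

$$a_k\|s\|\big(\Gamma(\pm t^j)+O(\delta_0+a_k^{1/3})\big)+\sigma_2\|s\|^2\le\eta_k.\tag{4.5}$$

This proves (i).

In phase 1, the bracket in (4.5) is below a negative constant. All trial steps shorter than a fixed multiple of $a_k$ then pass, so backtracking stops at a length at least $\rho$ times that bound. In phase 3, the bracket is positive, and so $\sigma_2\|s_k\|^2\le\eta_k$. Finally, $\Lambda_{k+1}-\Lambda_k=\pm\|s_k\|/\|v+t_k\|$. This proves (iii). □

Let $\bar u_k$ be the mean of $u$ on $[\xi_k,\xi_{k+1}]$, and put

$$r_k=a_k(a_k+\|s_k\|),\qquad\Delta_k=\|U(\bar u_k-u_k^*)\|.$$

Thus $\Delta_k$ measures the error in the control. It vanishes in Case I. We write $M_k,K_k,\bar d_k$ for the values of $M,K,\bar d$ at $S_k$.

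**Lemma 4.3** *At a regular iteration, $S_{k+1}-S_k=O(r_k)$ and*

$$d_{k+1}-\bar d_{k+1}=(I-\theta_kK_k)(d_k-\bar d_k)+O\big(a_k(r_k+\Delta_k)\big).\tag{4.6}$$

**Proof** Along the step, $(\hat z,\nu)$ changes by $O(r_k)$. By (4.4), $\nu^2$ changes by $O(\nu_k^3\|s_k\|)=O(a_kr_k)$. Let $A_k$ be the mean Jacobian of $\tilde H^\epsilon$ along the step, so that $y_k=A_ks_k$. Then (3.3) gives

$$A_kP=J_0(\hat z_k,\nu_k)+U\bar u_ke^T+O(r_k),\qquad A_kv=\nu_k^2J_1(\hat z_k,\nu_k)+O(a_kr_k).$$

Together with (4.2), these yield

$$(A_k-B_k)(v+t_k)=M_k(d_k-\bar d_k)+O\big(a_k(r_k+\Delta_k)\big).\tag{4.7}$$

In particular, the left side is $O(a_k)$.

Since $s_k$ is parallel to $v+t_k$, the update reads

$$B_{k+1}-B_k=\theta_k\frac{(A_k-B_k)(v+t_k)(v+t_k)^T}{\|v+t_k\|^2}.$$

Hence $(B_{k+1}-B_k)P=O(a_k^2)$. The change in $\tilde H^0$ is $O(r_k)$ by Lemma 3.1 and (4.1), and the change in $q_k$ is $O(a_k^2)$. This proves $S_{k+1}-S_k=O(r_k)$. It follows that $C_{k+1}$ is nonsingular, and that

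$$C_{k+1}^{-1}=C_k^{-1}+O(r_k),\qquad\bar d_{k+1}-\bar d_k=O(a_kr_k).$$

By the definition of $d_{k+1}$ and (4.2), we have the exact identity

$$C_{k+1}(d_{k+1}-t_k)=-B_{k+1}(v+t_k)=\pi_kC_kv-\theta_k(A_k-B_k)(v+t_k).$$

Its right side is $O(a_k)$. Multiplying by $C_{k+1}^{-1}$ and using (4.7), we get

$$d_{k+1}=d_k-\theta_kK_k(d_k-\bar d_k)+O\big(a_k(r_k+\Delta_k)\big).$$

Subtracting $\bar d_{k+1}$ gives (4.6). □

We start the algorithm with

$$z_1=z^\circ+\Lambda_1v,\qquad\epsilon_1=\epsilon,\qquad B_1=\big(C^\circ P+H^0(z_1)v^T\big)\big(P-a_1d^1v^T\big).\tag{4.8}$$

Then $C_1=C^\circ P+H^0(z_1)v^T$ and $d_1=a_1d^1$.

**Lemma 4.4** *There is a $\delta_1>0$ such that, for every sufficiently large $k_0$, one can choose $\Lambda_1$ independently of $u$ with the following properties. The data (4.8) are admissible and iteration 1 is regular. If iterations $1,\ldots,k$ are regular, then*

$$\sum_{i\le k}r_i=o(1),\qquad S_{k+1}=S^\circ+o(1).\tag{4.9}$$

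*If in addition $\sum_{i\le k}\Delta_i\le\delta_1$, then iteration $k+1$ is regular.*

**Proof** If iterations $1,\ldots,k$ are regular, Lemma 4.2(iii) gives

$$\Lambda_{k+1}\ge\Lambda_1+c''(k+1)a_{k+1}-\sum_{i\le k}\sqrt{\eta_i/\sigma_2}.$$

By Lemma 4.1(iii), we can choose $\Lambda_1\ge a_1^{-2/3}$ so that the right side is at least $a_{k+1}^{-2/3}$ for every $k$. This secures the last condition in (4.3).

We now have $S_1=S^\circ+o(1)$, so iteration 1 is regular and $B_1$ is nonsingular. Lemmas 4.1(ii), 4.2(i) and 4.3 give (4.9). Since $\tilde H^0(z_i)=C_iv=H^0_\infty+o(1)$, Lemma 3.1(iii) yields

$$\gamma\|\tilde H^0(z_i)\|>2\epsilon,\qquad i\le k+1.\tag{4.10}$$

Thus $\epsilon_1$ is admissible and $\epsilon_{k+1}=\epsilon$.

It remains to estimate $d_{k+1}$. Put $D_i=(d_i-\bar d_i)/a_i$. These vectors are $O(1)$ for $i\le k+1$, by (4.3), (4.4) and (4.6). Choose an eigenvector $b(S)$ of $K$ for $\kappa$ that is Lipschitz in $S$ and satisfies $b(S^\circ)=b$. Decompose

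$$D_i=2\operatorname{Re}\big(\zeta_ib(S_i)\big)+D_i',$$

where $D_i'$ lies in the spectral subspace of $K_i$ belonging to the eigenvalues near one.

On this subspace, $I-K_i$ has norm $O(\delta_0)$. Since $|1-\theta_i|\le\frac14+O(\delta_0)$, the map $q_i^{-1}(I-\theta_iK_i)$ has norm at most $\frac12$ there. The spectral projections change by $O(r_i)$ in one iteration. If $i\le k$ has phase $j$, then (4.6) gives

$$\zeta_{i+1}=\omega_j(S_i)\zeta_i+O(r_i+\Delta_i),\qquad\|D_{i+1}'\|\le\tfrac12\|D_i'\|+O(r_i+\Delta_i).$$

Using $\chi_{j+1}=\omega_j\chi_j$, we obtain

$$\frac{\zeta_{i+1}}{\chi_{j+1}(S_{i+1})}-\frac{\zeta_i}{\chi_j(S_i)}=O(r_i+\Delta_i).$$

Initially $\zeta_1=1+o(1)$ and $D_1'=o(1)$. Also $\bar d_{k+1}/a_{k+1}=O(a_{k+1}^{1/3})$, by the bound on $\Lambda_{k+1}$. Summing the estimates, with $j$ now the phase of $k$, we find

$$\|d_{k+1}/a_{k+1}-d^{j+1}\|\le O(\delta_1)+o(1).$$

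This is at most $\delta_0$ if $\delta_1$ is small and $k_0$ is large. □

**Theorem 4.1** *Let Assumption A hold and let (1.2) fail. For every $\bar x\in R^n$, $\epsilon>0$ and $\delta>0$, Algorithm 1 has an infinite run with $x_1=\bar x$ and $\epsilon_k\equiv\epsilon$ such that*

$$\inf_k\|H^0(z_k)\|\ge2\epsilon/\gamma,\qquad\|\lambda_k\|\to\infty,\qquad x_k\to x_\infty,\quad\|x_\infty-\bar x\|<\delta.\tag{4.11}$$

**Proof** Use Case I. Since $\Delta_k=0$, Lemma 4.4 shows by induction that all iterations are regular. In particular, all $B_k$ are nonsingular and all $\theta_k$ are admissible. The bound on the residual is (4.10).

Since $\sum r_k=o(1)$, the sequence $\{\hat z_k\}$ converges to a point within $o(1)$ of $z^\circ$. Its $x$-part is $\{x_k\}$. Finally, $\Lambda_k\to\infty$ and $w\ne0$, so $\|\lambda_k\|\to\infty$. □

We can now determine exactly when the method is globally convergent.

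**Theorem 4.2** *Under Assumption A, the following statements are equivalent.*

(a) *Every run of Algorithm 1 terminates at a KKT point or satisfies $H^0(z_k)\to0$.*

(b) *All level sets of $\|H^0\|$ are bounded.*

(c) *Condition (1.2) holds.*

*All three statements are false if $X$ is bounded.*

**Proof** Theorem 4.1 shows that (a) implies (c), and Lemma 2.2 shows that (c) implies (b).

For affine constraints, [7, Theorem 4.2] states that $H^0(z_k)\to0$ under two conditions. First, the set

$$\Big\{z\ \Big|\ (1-\sqrt{m_1}\gamma)\|H^0(z)\|\le(1+\sqrt{m_1}\gamma)\|H^0(z_1)\|+\sum_k\eta_k\Big\}$$

lies in a bounded convex set on whose $x$-projection $F'$ is Lipschitz. Second, at each accumulation point, $(H^{\epsilon_k})'$ is nonsingular for all large $k$. These conditions follow from (b), Assumption A and Lemma 2.1. Thus (b) implies (a).

A vector satisfying (1.2) is a nonzero recession direction of $X$, which proves the last claim. □

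## 5. Divergence with Broyden's Update

In practice one takes $\theta_k=1$ whenever the resulting matrix is nonsingular. We now show that this rule does not restore global convergence.

**Theorem 5.1** *Let Assumption A hold, let (1.2) fail, and let $n\ge2$. For every $\bar x\in R^n$, $\epsilon>0$ and $\delta>0$, there is a mapping $\tilde F$ satisfying Assumption A(i) with the following properties.*

(i) *$\tilde F(x)=F(x)$ for $\|x-\bar x\|\ge\delta$, and $\|\tilde F-F\|_\infty+\|\tilde F'-F'\|_\infty<\delta$.*

(ii) *Algorithm 1 for VI$(X,\tilde F)$ has an infinite run with $x_1=\bar x$, $\epsilon_k\equiv\epsilon$ and $\theta_k\equiv1$ that satisfies (4.11), with the residual formed from $\tilde F$.*

**Proof** We use Case II and construct a small Lipschitz function $u$ with $\sum\Delta_k\le\delta_1$. By Lemma 4.2(ii), $\xi_k$ increases, so $u$ can be built from left to right. The difficulty is that the line search evaluates the mapping beyond the accepted point. Later choices of $u$ must not reverse an earlier rejection.

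The construction is inductive. Each estimate below concerns the iterations already known to be regular. We show that their errors $\Delta_k$ sum to less than $\delta_1$, so that the next iteration is regular by Lemma 4.4.

*Step 1: cycles.* Cycle $i\ge0$ consists of iterations $3i+1$, $3i+2$ and $3i+3$. Write $\hat\xi_i,\hat a_i,\hat u_i$ for $\xi_k,a_k,u_k^*$ at $k=3i+1$, and let $\hat\eta_i$ be the sum of $\eta_k$ over the cycle. Lemma 4.2(ii) and (iii) give

$$\hat\xi_{i+1}-\hat\xi_i\ge c(r_{3i+1}+r_{3i+2}+r_{3i+3})\ge c\hat a_i^2.\tag{5.1}$$

Let $\hat u$ be the piecewise linear function with $\hat u(\hat\xi_i)=\hat u_i$. By (5.1) and Lemma 4.3, its Lipschitz constant is $O(1)$. By (4.9), $\|\hat u\|_\infty=o(1)$.

Put $l_i=c'\hat a_i(\hat a_i+\sqrt{\hat\eta_i})$, with $c'$ sufficiently large. By Lemma 4.2(i) and (ii), a trial point in cycle $i$ with $e^Tz>\hat\xi_i+l_i$ is rejected for every continuation of $u$ bounded by $\delta_0$. Cycle $i$ therefore depends only on the restriction of $u$ to $(-\infty,\hat\xi_i+l_i]$.

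We choose the parameters in the following order. First take $i_1\ge1$ so that $\sum_{i\ge i_1}\hat\eta_i$ is as small as Step 4 requires. Next take $0<\delta_2\le\min\{\delta_0,\delta_1/(24i_1)\}$ as small as Step 5 requires. Finally take $k_0$ large, in particular so that $\|u_k^*\|\le\delta_2/2$. All values of $u$ will lie in the open disc $\mathcal B$ of radius $\delta_2$ about zero.

*Step 2: the first $i_1$ cycles.* Put $u=0$ on $(-\infty,\xi_1]$. Suppose that $k\le3i_1$ and that $u$ is defined up to $\xi_k$. The test for a trial step $\alpha p_k$ depends on the remaining part of $u$ only through its mean on $[\xi_k,\xi_k+\alpha e^Tp_k]$.

Let $\alpha_k$ be the largest of $1,\rho,\rho^2,\ldots$ for which *some* mean in $\mathcal B$ passes the test. On the corresponding interval, choose a piecewise linear $u$ with this mean, with values in $\mathcal B$, and vanishing at both ends. This is possible because $\mathcal B$ is open.

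As $\mathcal B$ is convex, all longer trial steps fail for every continuation with values in $\mathcal B$. Hence backtracking returns $\alpha_k$. These iterations contribute at most $6i_1\delta_2\le\delta_1/4$ to $\sum\Delta_k$.

*Step 3: the later cycles.* For $\xi\ge\hat\xi_{i_1}$ we use a delayed copy of $\hat u$. With $c$ as in (5.1), put

$$T(\xi)=\inf_{i\ge i_1}\big\{\hat\xi_i+2(\xi-\hat\xi_i-l_i)_+\big\},\qquad
u(\xi)=\min\Big\{1,\frac{\xi-\hat\xi_{i_1}}{c\hat a_{i_1}^2}\Big\}\,\hat u(T(\xi)).\tag{5.2}$$

This definition is not circular. If $\xi\le\hat\xi_i+l_i$, the term with index $i$ equals $\hat\xi_i$, and all later terms are larger. Hence $T(\xi)\in[\hat\xi_{i_1},\hat\xi_i]$ is determined by the indices up to $i$. So (5.2) fixes $u$ up to $\hat\xi_i+l_i$ before cycle $i$ begins, and it never alters a value fixed earlier.

*Step 4: the control error.* Cycle $i_1$ contributes $o(1)$ to $\sum\Delta_k$. In any cycle $i>i_1$, the first factor in the formula for $u$ equals one, and $T(\hat\xi_i)\le T(\xi)\le\hat\xi_i$ along the accepted steps. For $k$ in this cycle, $u_k^*-\hat u_i=O(l_i)$. Therefore

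$$\Delta_k=O\big(l_i+\hat\xi_i-T(\hat\xi_i)\big).$$

The function $y\mapsto y-2(y-l)_+$ is at most $l$, and it is nonpositive for $y\ge2l$. Consequently,

$$\hat\xi_i-T(\hat\xi_i)\le\sum_{\substack{i_1\le m<i\\ \hat\xi_i-\hat\xi_m<2l_m}}l_m.\tag{5.3}$$

We count the indices $i$ for which a given $m$ occurs in (5.3). Put $N_m=(3m+1+k_0)/3$. Lemma 4.1(i) gives $\hat a_i\ge\hat a_m/2$ for $0\le i-m\le N_m$. Hence, by (5.1),

$$\hat\xi_i-\hat\xi_m\ge\tfrac c4\hat a_m^2\min\{i-m,N_m\}.$$

On the other hand, $l_m/\hat a_m^2=O(N_m^{4/7})$. For large $k_0$, the inequality $\hat\xi_i-\hat\xi_m<2l_m$ thus forces $i-m=O(l_m/\hat a_m^2)$.

Since $\sum l_i=o(1)$, it follows that

$$\sum_{k>3i_1}\Delta_k\le o(1)+O\Big(\sum_{m\ge i_1}\frac{l_m^2}{\hat a_m^2}\Big)\le o(1)+O\Big(\sum_{m\ge i_1}\hat\eta_m\Big).$$

The last constant does not depend on $i_1$. We choose $i_1$ so that the last term is at most $\delta_1/4$. For large $k_0$, the total error is then less than $\delta_1$. This closes the induction, and all iterations are regular.

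*Step 5: the mapping.* Extend $\hat u$ by its limiting value beyond $\lim_i\hat\xi_i$. Since $T$ has Lipschitz constant at most two, $u$ is Lipschitz on $R$. Identify $e$ and the columns of $U$ with vectors in $R^n$. Let $\vartheta$ be a smooth function equal to one for $\|x-\bar x\|\le\delta/2$ and to zero for $\|x-\bar x\|\ge\delta$. Put

$$\tilde F(x)=F(x)+\vartheta(x)\,U\int_{e^T\bar x}^{e^Tx}u(\xi)\,d\xi.$$

The added term has a Lipschitz Jacobian. Its $C^1$-norm is at most $\delta_2$ times a constant depending only on $e$ and $\vartheta$. For small $\delta_2$, therefore, (i) holds and $\tilde F$ is strongly monotone.

Trial steps of length at most $R_0$ end at points whose $x$-part is within $o(1)$ of $\bar x$, where $\vartheta=1$. Longer trial steps are rejected in any case. The run for $\tilde F$ thus coincides with the run for (4.1), and (4.11) follows as in Theorem 4.1. □

**Remark** If $\delta<\|\bar x-x^*\|$, then $\tilde F=F$ near $x^*$. The perturbed problem has the same solution and the same multipliers, and $x_\infty\ne x^*$. Hence neither linear independence of the active gradients nor strict complementarity prevents the failure.

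## 6. Global Convergence with Exact Constraint Rows

The last $m_1+m_2$ rows of $(H^\epsilon)'$ contain no derivative of $F$. We now show that using them exactly removes the need for (1.2). Approximating only the unknown part of a Jacobian is a familiar device; see, for example, [14].

**Algorithm 2** Proceed as in Algorithm 1, but omit Step 3. For every $k$, let the last $m_1+m_2$ rows of $B_k$ be those of $(H^{\epsilon_k})'(z_k)$. Determine the first $n$ rows $Q_k$ throughout by one of the following rules.

(N) Put $Q_k=L'(z_k)$.

(B) Take any $Q_1$ that makes $B_1$ nonsingular, and put

$$Q_{k+1}=Q_k+\frac{(L(z_{k+1})-L(z_k)-Q_ks_k)s_k^T}{\|s_k\|^2}+Z_k,$$

where $Z_k$ satisfies $\|Z_k\|_F\le2^{-k}$ and makes $B_{k+1}$ nonsingular.

Rule (N) gives a Newton equation of the kind used in [13]. In rule (B), a suitable $Z_k$ exists because the exact rows are linearly independent by Lemma 2.1.

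**Theorem 6.1** *Under Assumption A, every run of Algorithm 2 either terminates at a KKT point, or is bounded and satisfies $H^0(z_k)\to0$ and $x_k\to x^*$.*

**Proof** Consider an infinite run. By [7, Lemma 3.1], whose proof does not involve $B_k$, the sequence $\|H^{\epsilon_k}(z_k)\|$ converges and $\sum\|s_k\|^2<\infty$. Step 4 ensures that

$$\|H^{\epsilon_k}(z_k)-H^0(z_k)\|\le\sqrt{m_1}\epsilon_k\le\sqrt{m_1}\gamma\|H^0(z_k)\|.\tag{6.1}$$

Suppose that $\epsilon_k=\epsilon$ for all large $k$. We first show that $\{z_k\}$ is bounded. Let $v\in\mathcal R$ be nonzero. Its $x$-part vanishes, so $v^TB_k=v^T(H^\epsilon)'(z_k)$. By (2.2),

$$\nabla\psi_v^\epsilon(z_k)^Tp_k=v^TH^0(z_k)=\beta_v-\psi_v^0(z_k)\ge\beta_v-\psi_v^\epsilon(z_k).$$

The function $\psi_v^\epsilon$ is positive and convex. Hence

$$\psi_v^\epsilon(z_{k+1})\ge(1-\alpha_k)\psi_v^\epsilon(z_k)+\alpha_k\beta_v,$$

and $\psi_v^\epsilon(z_k)$ is bounded away from zero. Lemma 2.2 shows that $\{z_k\}$ is bounded.

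We now derive a contradiction by the arguments of [5, 7]. We claim that

$$\liminf_{k\to\infty}\frac{\|(B_k-(H^\epsilon)'(z_k))p_k\|}{\|p_k\|}=0.\tag{6.2}$$

This is trivial for rule (N). For rule (B), let $\bar L_k$ be the mean of $L'$ along the step, and put

$$e_k=\|Q_k-\bar L_k\|_F,\qquad f_k=\frac{\|(Q_k-\bar L_k)s_k\|}{\|s_k\|},\qquad b_k=\|\bar L_{k+1}-\bar L_k\|_F+2^{-k}.$$

Then $\sum b_k^2<\infty$ and $e_{k+1}\le\sqrt{e_k^2-f_k^2}+b_k$. It follows that

$$e_k\le e_1+\sum_{i<k}b_i,\qquad f_k^2\le e_k^2-e_{k+1}^2+2e_kb_k+b_k^2.$$

Summation gives $\sum_{i\le k}f_i^2\le(e_1+\sum_{i\le k}b_i)^2=o(k)$ as $k\to\infty$. Since $s_k\to0$, this proves (6.2).

Take a subsequence realizing (6.2) on which $z_k\to\bar z$. By Lemma 2.1, along it

$$p_k\to-(H^\epsilon)'(\bar z)^{-1}H^0(\bar z).$$

This limit is nonzero because $\gamma\|H^0(\bar z)\|\ge\epsilon$. Thus $\alpha_k\to0$ on the subsequence, and the trial steps $\alpha_kp_k/\rho$ violate (3.1). Dropping $\eta_k$, dividing by $\alpha_k/\rho$ and passing to the limit, we get

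$$H^\epsilon(\bar z)^TH^0(\bar z)\le\sigma_1\|H^\epsilon(\bar z)\|\,\|H^0(\bar z)\|.$$

By (6.1), this implies $1-\sqrt{m_1}\gamma\le\sigma_1(1+\sqrt{m_1}\gamma)$, contrary to the choice of $\sigma_1$.

Therefore $\epsilon_k$ is reduced infinitely often and tends to zero. At each reduction, $\gamma\|H^0(z_{k+1})\|\le\epsilon_k$. Together with (6.1) and the convergence of $\|H^{\epsilon_k}(z_k)\|$, this gives $H^0(z_k)\to0$.

By (2.2), $\psi_v^0(z_k)\to\beta_v>0$ for every nonzero $v\in\mathcal R$. Lemma 2.2 again shows that $\{z_k\}$ is bounded. Its accumulation points are KKT points, and hence $x_k\to x^*$. □

## 7. Discussion

For problems satisfying Assumption A, the level set hypothesis of [7] marks the exact boundary of global convergence: every run of Algorithm 1 succeeds if and only if that hypothesis holds at every starting point. No choice of the constants changes this. Algorithm 2 with rule (B) still uses no derivative of $F$, and it converges on the whole class.

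Our divergent runs start from large multipliers and a specially chosen matrix $B_1$. We have not shown that failure is typical, or that it occurs from a standard initialization such as $B_1=I$. We also leave open whether it occurs for an affine $F$ with $\theta_k\equiv1$. Theorem 4.1 covers affine mappings but varies $\theta_k$, and Theorem 5.1 fixes $\theta_k$ but perturbs the mapping. Finally, for nonlinear constraints the Jacobian of $L$ can grow with the multipliers, and the limiting system of Section 3 would have to be replaced.
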